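# Preference-Based Multi-Agent Reinforcement Learning without a Choice Model: The Value of Dataset Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an offline preference dataset gains from pooling many behavior policies. The task is to learn a Nash equilibrium of a Markov game with horizon $H$ and rewards linear in $D$ features. We replace the Bradley–Terry–Luce model by an ordinal condition: labels are never biased toward the worse trajectory, and they favor the better one by a fixed margin once the returns differ by $\Delta$.

We prove two minimax results for two-player games with known transitions, mixing time $t$ under every policy, and no nearly indifferent player. The behavior policies are chosen without knowledge of the rewards.

1. Fix the other parameters and let $k$ exceed a constant. The best Nash gap attainable from $n\ge\mathrm{poly}(H,k)$ comparisons among $k$ behavior policies is $1+k^{-2}\sqrt{H/\log n}$, up to a factor $O(\log H)$.
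2. With enough policies and samples, and $D\le H/4$, the best gap is $\min\{H,(t+\Delta)\sqrt D\}$ up to logarithmic factors.

The upper bound extends to any number of players, and to unknown transitions from a finite class under unilateral coverage. The learner is not computationally efficient. The main tool is a splicing inequality that turns rankings of trajectories into rankings of policies.

**Keywords:** multi-agent reinforcement learning · ordinal feedback · dataset diversity

## 1 Introduction

Systems of interacting agents are increasingly trained from comparisons of their behavior. Zhang et al. (2024) formulated this as preference-based multi-agent reinforcement learning (PbMARL), where the goal is to find a Nash equilibrium from offline trajectory comparisons. Their theory identifies unilateral coverage as the requirement on the data. Their experiments point to a second resource: datasets that pool several behavior policies often outperform expert data. They do not quantify this benefit theoretically.

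Their theory also assumes that labels follow the Bradley–Terry–Luce (BTL) model exactly. This assumption matters greatly in games. A mixed equilibrium depends on ratios of payoff differences, and BTL recovers those ratios from the frequency of the annotator's mistakes. An annotator who makes no mistakes, or whose mistakes follow an unknown pattern, reveals only an order. In one-shot games, an order does not determine the mixed equilibria.

We show that diversity can supply the missing information. Over a long horizon, two teams can behave very differently and still be evenly matched. Comparing them reveals the rate at which a player trades one kind of outcome for another. The number of behavior policies limits how many such matchups the data can contain.

### 1.1 Contributions and Technical Novelties

**1. A Minimax Law for Dataset Diversity.** Consider two-player mixing games with known transitions, a fixed number of reward features and no nearly indifferent player. For reward-independent pools of $k$ policies, with $k$ above a constant and $n$ above a polynomial, the optimal Nash gap is

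$$1+\frac1{k^2}\sqrt{\frac H{\log n}}$$

up to a factor $O(\log H)$ (Corollary 1). Additional policies help quadratically, while additional samples help only logarithmically. With polynomially many samples, about $H^{1/4}$ policies are necessary and sufficient for a polylogarithmic gap, although returns range up to $H$.

**2. The Limit of Offline Ordinal Data.** In the same setting with $D\le H/4$ features, a polynomially large pool attains gap $O((t\log H+\Delta)\sqrt D)$. Whenever this is below $H$, no reward-independent dataset improves on it by more than logarithmic factors. Diversity therefore removes the $\sqrt H$ error when the reward has few parameters. It cannot do so in the worst case when every step has its own reward parameters.

**3. A Splicing Inequality.** Suppose one reward prefers a mixing policy to another, and a second reward has the opposite preference by more than $O(t\log H)$. We show that the two rewards disagree on a random pair of trajectories with inverse-polynomial probability, provided the first preference is at least inverse-polynomial in size (Theorem 3). The resolution $t\log H$ can be far below the fluctuations of the returns. The proof cuts and recombines trajectories and uses no normal approximation.

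## 2 Related Works

**Reinforcement Learning from Human Feedback (RLHF).** Offline guarantees usually assume a known link between return differences and label probabilities (Zhu et al., 2023; Zhan et al., 2023; Jia et al., 2025; Ren and Xie, 2026). Zhang and Ying (2025) allow an unknown smooth link and find stationary points online. Their guarantee contains a distinguishability term, which they bound by $\widetilde O(H/\sqrt B)$ when annotators compare batches of $B$ trajectories. We compare single trajectories and do not assume that a link exists. In exchange, we require additive rewards and mixing.

**Offline MARL.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Our learner minimizes an upper bound on the Nash gap, as in Cui and Du (2022b) and Zhang, Bai and Jiang (2023). The closest works are Zhang et al. (2024) and its corruption-robust extension by Nika et al. (2026). Both build on BTL labels.

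**Ordinal Feedback in Games.** Barakat (2026) shows that ordinal feedback does not identify external regret or coarse correlated equilibria. That paper and Gemp et al. (2026) respond by changing the solution concept. Liu et al. (2026) keep the classical concepts but use Plackett–Luce rankings. We keep the classical Nash gap and use the sequential structure of the game.

**Measurement and Fair Division.** The principle that an additive order determines a cardinal scale is classical (Debreu, 1960; Luce and Tukey, 1964). Our results are finite-sample counterparts for Markov trajectories. The threshold $\Delta$ follows Luce (1956). Lemma 3 is a discrete, one-sided relative of the interval division theorem of Stromquist and Woodall (1985).

## 3 Preliminaries

**General-sum Markov Games.** There are $m$ players, finite state and action sets, a horizon $H$, a fixed initial state and transitions $\mathbb P=(\mathbb P_h)_{h\le H}$. A *policy* is a Markov joint policy, possibly correlated across players. Its occupancy $\mu_h^\pi$ is the law of $(s_h,\mathbf a_h)$. The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change between statements.

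**Assumption 1 (Linear rewards).** Features $\psi_h(s,\mathbf a)\in\mathbb R^D$ are known. Player $i$ has reward $\langle\psi_h,\theta_i\rangle$, where $\theta_i$ lies in

$$\Theta=\{\theta:\ 0\le\langle\psi_h(s,\mathbf a),\theta\rangle\le1\text{ for all }h,s,\mathbf a\}.$$

A separate $d$-dimensional parameter at each step, as in Zhang et al. (2024), corresponds to $D=dH$. A parameter shared by all steps corresponds to $D=d$.

Write $r_\theta(\tau)$ for the return of a trajectory, and set

$$\Psi(\pi)=\mathbb E_\pi\sum_h\psi_h(s_h,\mathbf a_h),\qquad V_\theta^\pi=\langle\theta,\Psi(\pi)\rangle.$$

The learner outputs a product policy, which is evaluated by

$$\text{Nash-Gap}(\pi)=\sum_{i=1}^m\max_{\pi_i'}\Big[V_{\theta_i}^{\pi_i',\pi_{-i}}-V_{\theta_i}^{\pi}\Big].$$

**Offline Data with Ordinal Feedback.** A *pool* is a list of at most $k$ policies. The dataset consists of $n$ independent tuples $(\tau,\tau',\mathbf y)$. Each trajectory is generated independently by a uniformly random member of the pool, and $\mathbf y\in\{-1,1\}^m$ contains one label per player. An ordered pair of pool members is a *matchup*.

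**Assumption 2 (Ordinal feedback).** There are known $\gamma\in(0,1]$ and $\Delta>0$ with the following property. For $X=r_{\theta_i}(\tau)-r_{\theta_i}(\tau')$, the mean $\mathbb E[y_i\mid\tau,\tau']$ is nonnegative if $X\ge0$, is nonpositive if $X\le0$, and has absolute value at least $\gamma$ if $|X|\ge\Delta$.

BTL satisfies this with $\Delta=1$ and $\gamma=\tanh(1/2)$. So does a *perfect annotator*, who reports the sign of $X$ and tosses a fair coin on ties. The noise may depend on the pair in any way compatible with these inequalities.

**Mixing.** A policy is *$t$-mixing* if, for every $h\le H-t$ and any two states it can reach at step $h$, the two conditional laws of $s_{h+t}$ have total variation distance at most $1/2$. It is *exactly $t$-mixing* if this distance is zero.

## 4 Dataset Diversity Theory for PbMARL

We first describe the policies from which pools are built. We then show that small pools fail regardless of their coverage, and that suitably graded pools succeed.

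### 4.1 Demonstrators and Blends

Fix policies $\pi^0,\pi^1,\dots,\pi^q$, called *demonstrators*, and put $u_a=\Psi(\pi^a)-\Psi(\pi^0)$.

**Definition 1.** Let $\pi^*$ be a Nash equilibrium, and let $R,C\ge1$ and $\sigma\in(0,1]$. The demonstrators have:

- *unilateral span* $R$ if, for all $i$ and $\pi_i$, the vector $\Psi(\pi_i,\pi^*_{-i})-\Psi(\pi^*)$ lies in $R\cdot\mathrm{conv}\{\pm u_1,\dots,\pm u_q\}$;
- *unilateral coverage* $C$ if $\mu_h^{\pi_i,\pi_{-i}^*}\le\frac C{q+1}\sum_{a=0}^q\mu_h^{\pi^a}$ for all $h$, $i$ and $\pi_i$;
- *contrast* $\sigma$ if $\max_a|\langle\theta_i,u_a\rangle|\ge\sigma$ for every player $i$.

Coverage is needed only to estimate the transitions. Contrast excludes a player who is almost indifferent among all demonstrators.

A small span is always available. Apply Lemma 9 to each player's deviations from $\pi^*$. The equilibrium team, together with at most $mD^2$ teams in which one player deviates, then has span $\sqrt D$. These correspond to the Expert and Unilateral teams of Zhang et al. (2024).

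The *blend* $B_{ab}(x,y)$ is the policy with occupancies

$$\mu_h=(1-x-y)\mu_h^{\pi^0}+x\mu_h^{\pi^a}+y\mu_h^{\pi^b},\qquad x,y\ge0,\quad x+y\le1.$$

It plays $\mathbf a$ at $s$ with probability proportional to $\mu_h(s,\mathbf a)$. Linearity of the flow equations shows that this policy has the stated occupancies. It is the population limit of behavior cloning on demonstrations mixed in these proportions, and

$$\Psi(B_{ab}(x,y))=\Psi(\pi^0)+xu_a+yu_b.$$

### 4.2 Few Behavior Policies are Insufficient

Call a reward *nontrivial* if two policies have values differing by at least $1/2$ under it.

**Theorem 1.** Let $2\le t\le H$, $3\le D\le H/4$, $\Delta>0$ and $n\ge1$. For each case below, there are known transitions and features, with two players, two states and two actions per player, such that every policy is exactly $t$-mixing and the following holds.

Fix any data collection rule of the stated kind that does not depend on the rewards, and any learner. Then some nontrivial constant-sum rewards, with annotators satisfying Assumption 2 for $\gamma=1$, force a Nash gap of at least $\varepsilon$ with probability at least $3/8$.

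**(a)** For a pool of at most $k$ policies,
$$\varepsilon=\frac c{k^2}\min\Big\{H,\ \Delta\sqrt{H/\log(8n)}\Big\}.$$

**(b)** For a pool of at most $k$ policies and perfect annotators,
$$\varepsilon=\frac c{k^3}\sqrt{H/\log(8n)}.$$

**(c)** For an arbitrary joint distribution of $n$ pairs of feasible trajectories,
$$\varepsilon=c\min\Big\{H,\ (t+\Delta)\max\big\{1,\sqrt{D/\log(8n)}\big\}\Big\}.$$
For perfect annotators, this holds with $t$ in place of $t+\Delta$.

The idea behind (a) is geometric. Each matchup produces feature differences within about $\sqrt{H\log n}$ of their mean. A matchup whose mean has length $L$ can determine a reward ratio to precision $\Delta/L$. It does so only if the two teams are evenly matched, which happens for a fraction of about $\sqrt{H\log n}/L$ of the possible rewards. Hence $k^2$ matchups serve every reward only if $L\lesssim k^2\sqrt{H\log n}$.

Part (c) with $t=H$ shows that a mixing assumption is needed for any gap $o(H)$. The proof is in Appendix A.1.

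### 4.3 Graded Behavior Policies are Sufficient

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $\mathbb P$ belongs to a known finite class $\mathcal P$. Suppose that the demonstrators have span $R$, coverage $C$ and contrast $\sigma$, and that their blends are $t$-mixing. Let $\delta\in(0,1)$, $\iota=\log(4mH|\mathcal P|/\delta)$, and

$$k\ge8q^2,\qquad n\ge\Big(\frac{2HkDC\iota}{\gamma\sigma}\Big)^{c_1}.$$

On data from the pool of Section 5.2, the learner of Section 5.1 satisfies, with probability at least $1-\delta$,

$$\text{Nash-Gap}(\widehat\pi)\le c\,mR\Big(t\log\frac{2H}\sigma+\Delta\Big)\left(1+\frac{q^4}{k^2}\sqrt{\frac H{\log n}}\right).$$

If the transitions are known, coverage is unnecessary and $C$ can be replaced by $1$. If the blends are exactly $t$-mixing, $\log(2H/\sigma)$ can be replaced by $1$.

To compare the two theorems, consider two-player games with known transitions and features in which every policy is $t$-mixing. Let $\mathcal E(k,n)$ be the infimum of the gaps $\varepsilon$ with the following property. For every such environment, some pool of at most $k$ policies and some learner attain gap at most $\varepsilon$ with probability at least $2/3$, for all nontrivial rewards and all annotators satisfying Assumption 2.

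**Corollary 1.**

**(i)** Fix $D\ge3$, $t\ge2$, $\gamma$ and $\Delta$. For large $H$, $k\ge8D^4$ and $n\ge(Hk)^c$,

$$1+\frac1{k^2}\sqrt{\frac H{\log n}}\ \lesssim\ \mathcal E(k,n)\ \lesssim\ \log H\cdot\left(1+\frac1{k^2}\sqrt{\frac H{\log n}}\right),$$

with constants depending on the fixed parameters. On the subclass of exactly mixing games, the factor $\log H$ is absent.

**(ii)** For $2\le t\le H$, $3\le D\le H/4$, $k\ge8D^4H^{1/4}$ and $n\ge(Hk/\gamma)^c$,

$$\min\big\{H,(t+\Delta)\sqrt{D/\log n}\big\}\ \lesssim\ \mathcal E(k,n)\ \lesssim\ \min\big\{H,(t\log H+\Delta)\sqrt D\big\},$$

with absolute constants.

The proofs are in Appendix A.3.

## 5 Algorithmic Techniques

### 5.1 High-level Methodology

The learner uses the features, $\mathcal P$, $\gamma$ and $\Delta$. It need not know the pool, the mixing time or the quantities in Definition 1.

**Step 1: Confidence Sets.** For $\theta,\theta'\in\Theta$, define the *dispute event*

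$$E(\theta,\theta')=\{(\tau,\tau'):\ r_\theta(\tau)-r_\theta(\tau')\ge\Delta,\quad r_{\theta'}(\tau)\le r_{\theta'}(\tau')\}.$$

A reward is retained if the labels support it in all of its disputes. With $\varepsilon_n=c_0\sqrt{(D+\iota)/n}$, let

$$\widehat\Theta_i=\Big\{\theta\in\Theta:\ \frac1n\sum_{(\tau,\tau',\mathbf y)}(y_i-\gamma)\mathbf 1_{E(\theta,\theta')}(\tau,\tau')\ge-\varepsilon_n\ \text{ for all }\theta'\in\Theta\Big\}.$$

Let $\mathcal L_h(\mathbb P')$ be the log-likelihood of the step-$h$ transitions in the first trajectories of the $n$ pairs. Set

$$\widehat{\mathcal P}=\Big\{\mathbb P'\in\mathcal P:\ \mathcal L_h(\mathbb P')\ge\max_{\mathbb P''\in\mathcal P}\mathcal L_h(\mathbb P'')-2\iota\ \text{ for all }h\Big\}.$$

**Step 2: Surrogate Minimization.** Output a product policy $\widehat\pi$ that minimizes

$$\overline{\mathrm{Gap}}(\pi)=\sum_i\ \sup_{\theta\in\widehat\Theta_i,\ \mathbb P'\in\widehat{\mathcal P}}\ \max_{\pi_i'}\Big[V_{\theta,\mathbb P'}^{\pi_i',\pi_{-i}}-V_{\theta,\mathbb P'}^\pi\Big],$$

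where the second subscript specifies the transitions. The objective is Lipschitz in $\pi$, so a minimizer exists. If a confidence set is empty, output any product policy.

### 5.2 Two-Scale Skill Ladders

The pool combines coarse and fine increments, as a vernier scale does. Put

$$J=\Big\lfloor\frac k{8q^2}\Big\rfloor,\qquad\lambda=\frac1{16}\min\Big\{1,\ \frac{J^2}4\sqrt{\frac{\log n}H}\Big\}.$$

For $a,b\in[q]$, signs $e,e'\in\{-1,1\}$ and $x\in[0,1]$, define

$$\pi^{\rm c}(x)=B_{ab}\big(\tfrac14+e\lambda x,\ \tfrac14+e'\lambda(1-x)\big),\qquad\pi^{\rm f}(x)=B_{ab}\big(\tfrac14-e\lambda x,\ \tfrac14+e'\lambda x\big).$$

For every $(a,b,e,e')$, the pool lists $\pi^{\rm c}(l/J)$ and $\pi^{\rm f}(l/J^2)$ for $l=0,\dots,J-1$. It has $8q^2J\le k$ entries. By construction,

$$\Psi(\pi^{\rm c}(x))-\Psi(\pi^{\rm f}(x'))=\lambda\big[(x+x')\,eu_a+(1-x-x')\,e'u_b\big].\tag{1}$$

Thus $2J$ policies generate $J^2$ equally spaced trade-offs between any two signed directions.

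### 5.3 Trajectory Splicing

Step 1 controls how often two rewards disagree about trajectories. The following inequality converts this into control of expected returns.

**Theorem 3.** Let $\tau\sim\pi$ and $\tau'\sim\pi'$ be independent, where both policies are $t$-mixing. Let $f$ and $g$ be the returns of any two step-wise rewards with values in $[0,1]$. Put $X=f(\tau)-f(\tau')$ and $Y=g(\tau)-g(\tau')$. For $\eta\in(0,1]$ and $\ell=\lceil10\log_2(40H/\eta)\rceil$,

$$\Pr\big(X\le\mathbb EX+\eta,\ \ Y\ge\mathbb EY-13t\ell\big)\ge\frac12\Big(\frac\eta{40H}\Big)^8.$$

If both policies are exactly $t$-mixing, one may take $\ell=1$.

The two tolerances are deliberately unequal. Ordinal labels do not reveal the scale of the true reward $f$, so its tolerance must be allowed to be very small. The proof is in Appendix A.2.

## 6 Discussion

Under ordinal feedback, coverage and diversity do different jobs. Coverage lets the learner estimate what a deviation will do. Diversity lets it estimate how much a player values the result. The experiments of Zhang et al. (2024) use simulated BTL labels, so our theorems do not model those particular runs. They show what diversity is worth when the choice model cannot be trusted.

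Several limitations remain. The polynomial sample requirement has a large degree, which we have not optimized, and the learner is not computationally efficient. The pool uses exact blends. The lower bounds concern pools that are independent of the rewards, since a reward-dependent expert can reveal an equilibrium through imitation. The dependence on $t$ and $D$ in the $k^{-2}$ term is not shown to be tight. Finally, for perfect annotators, our bounds leave the exponent of $k$ between $2$ and $3$.

## References

- Barakat, A. (2026). Learning in continuous games from pairwise preference feedback. arXiv:2610.05428.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Cui, Q., and Du, S. S. (2022a). When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.
- Cui, Q., and Du, S. S. (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
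- Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*.
- Gemp, I., Qian, C., Lanctot, M., and Larson, K. (2026). Nash without numbers. arXiv:2605.07996.
- Jia, Z., Rakhlin, A., and Xie, T. (2025). Do we need to verify step by step? arXiv:2502.10581.
- Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, M., Chen, Y., Fan, Z., Farina, G., Ozdaglar, A., and Zhang, K. (2026). Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221.
- Luce, R. D. (1956). Semiorders and a theory of utility discrimination. *Econometrica*.
- Luce, R. D., and Tukey, J. W. (1964). Simultaneous conjoint measurement. *J. Math. Psych.*
- Nika, A., Mandal, D., Kamalaruban, P., Singla, A., and Radanović, G. (2026). Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.
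- Ren, X., and Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Stromquist, W., and Woodall, D. R. (1985). Sets on which several measures agree. *J. Math. Anal. Appl.*
- Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*
- Zhan, W., Uehara, M., Kallus, N., Lee, J. D., and Sun, W. (2023). Provable offline preference-based reinforcement learning. arXiv:2305.14816.
- Zhang, N., Wang, X., Cui, Q., Zhou, R., Kakade, S. M., and Du, S. S. (2024). Preference-based multi-agent reinforcement learning: Data coverage and algorithmic techniques. arXiv:2409.00717.
- Zhang, Q., and Ying, L. (2025). Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066.
- Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
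- Zhong, H., et al. (2022). Pessimistic minimax value iteration. *ICML*.
- Zhu, B., Jiao, J., and Jordan, M. I. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## A Missing Proofs in Sections 4 and 5

### A.1 Few Behavior Policies are Insufficient

**The games.** Fix an integer $w$ with $1\le w\le H/2$. Divide the horizon into $\lfloor H/(2w)\rfloor$ periods, followed by any leftover steps. Each period consists of $w$ *play steps* and then $w$ *pay steps*. The total number $T$ of play steps lies in $[H/4,H/2]$.

States and individual actions are bits, and the initial state is $0$. Let $\phi(\mathbf a)=3/4$ if $a_1=a_2$, and $\phi(\mathbf a)=1/4$ otherwise. The transitions are as follows.

- At the $l$-th play step of a period, with probability $1/l$ the state is replaced by a fresh Bernoulli variable of mean $\phi(\mathbf a)$. Otherwise it is unchanged.
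- The state stays fixed throughout the pay steps.
- After the last step of a period, and after each leftover step, the state becomes $0$.

Every policy is therefore exactly $t$-mixing for $t\ge2w$.

For $\kappa\in[-1/4,1/4]^T$, player 1 receives $\frac12+\kappa_ha_1a_2$ at play step $h$, receives $s$ at a pay step, and receives $0$ at a leftover step. Player 2 receives one minus this reward. Suppose $\kappa$ is constant on each of at most $D-2$ fixed disjoint groups of play steps, and zero elsewhere. Then both rewards are linear in $D$ features that do not depend on $\kappa$.

**Lemma 1.** These rewards are nontrivial. For every product policy $\pi$,

$$\text{Nash-Gap}_\kappa(\pi)+\text{Nash-Gap}_{\kappa'}(\pi)\ge\|\kappa-\kappa'\|_1/64.$$

*Proof.* By induction, the probability that the state is $1$ after $l$ play steps of a period is the average of $\mathbb E\phi(\mathbf a_h)$ over those steps. Consequently, under every policy, $\Pr(s_h=0)\ge1/4$ and player 1's value is

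$$\frac T2+\sum_{h\text{ play}}\mathbb E\big[\phi(\mathbf a_h)+\kappa_ha_{h,1}a_{h,2}\big].$$

The constant actions $(0,0)$ and $(0,1)$ have values differing by $T/2$, which proves nontriviality.

Suppose player 1 uses action $1$ with probability $x$ at step $h$. The bracket has mean $\frac34-\frac x2$ against action $0$, and mean $\frac14+(\frac12+\kappa_h)x$ against action $1$. These are equal, with common value $v_h$, at

$$x(\kappa_h)=\frac1{2(1+\kappa_h)}.$$

Their minimum is at most $v_h-\frac14|x-x(\kappa_h)|$.

Player 1 can thus secure $T/2+\sum_hv_h$ against $\pi_2$. Against $\pi_1$, let player 2 choose the minimizing action at every state. If $x_h=\pi_{h,1}(1\mid s=0)$, the constant-sum property gives

$$\text{Nash-Gap}_\kappa(\pi)\ge\frac1{16}\sum_{h\text{ play}}|x_h-x(\kappa_h)|.$$

Add the same inequality for $\kappa'$ and use $|x(\kappa_h)-x(\kappa'_h)|\ge|\kappa_h-\kappa_h'|/4$. ∎

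**Lemma 2.** Let $X$ and $X'$ be player 1's return differences on a pair under $\kappa$ and $\kappa'$. Suppose that, with probability at least $3/4$, every pair in the dataset satisfies

$$\operatorname{sign}X=\operatorname{sign}X'\qquad\text{or}\qquad|X-X'|<\Delta.$$

Then there are annotators satisfying Assumption 2 with $\gamma=1$ for which every learner, in one of the two games, has gap at least $\|\kappa-\kappa'\|_1/128$ with probability at least $3/8$. If the hypothesis holds with the first alternative alone, the annotators can be perfect.

*Proof.* In each game, let player 1's annotator act perfectly when the two signs agree, or when the true difference has magnitude at least $\Delta$. Otherwise it tosses a fair coin. Set $y_2=-y_1$. Assumption 2 holds.

If the signs differ and $|X-X'|<\Delta$, both magnitudes are below $\Delta$, so both annotators toss a coin. The two dataset laws therefore have total variation distance at most $1/4$. Under the first alternative alone, the same is true for perfect annotators.

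By Lemma 1, no output has gap below $\|\kappa-\kappa'\|_1/128$ in both games. The two failure probabilities thus sum to at least $3/4$. ∎

**Proof of Theorem 1(a) and (b).** Take $w=1$, and let $\kappa$ be the same scalar at every play step. The return difference is $z_1+\kappa z_2$, where the integers $z_1$ and $z_2$ are the differences in total pay and in the number of plays of $(1,1)$.

Periods are independent under every Markov policy. Given the matchup, each $z_j$ is therefore a sum of at most $H$ independent variables with ranges of length one. Let $\bar z_j$ be its mean and put $\rho=\sqrt{H\log(4n)}$. By Hoeffding's inequality, with probability at least $3/4$, all $n$ pairs satisfy $|z_j-\bar z_j|\le\rho$ for $j=1,2$. We work on this event.

Let $L\ge2\rho$ and $0<\nu\le1/16$ be chosen below. Call a matchup *long* if $|\bar z_2|\ge L/2$. Call $\kappa\in[0,1/8]$ *safe* if

$$|\bar z_1+x\bar z_2|>2\rho\quad\text{for all }x\in[\kappa,\kappa+2\nu]\text{ and all long matchups.}$$

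The unsafe values are covered by at most $k^2$ intervals, each of length at most $8\rho/L+2\nu$.

For a safe $\kappa$, consider the games with parameters $\kappa+\nu$ and $\kappa+2\nu$. On a long matchup, $z_1+xz_2$ has no zero in $[\kappa,\kappa+2\nu]$, so the two signs agree. On every other matchup, $|z_2|<L$.

*(a)* Take $L=100k^2\rho$ and $\nu=\min\{\Delta,\rho\}/L$. The unsafe values have measure at most $1/10<1/8$, so a safe $\kappa$ exists. On matchups that are not long, $|X-X'|=\nu|z_2|<\Delta$. Lemma 2 gives a gap of at least $T\nu/128$, as claimed.

*(b)* The number of distinct fractions in $[0,1/8]$ with denominator at most $Q$ grows quadratically in $Q$. Choose an integer $Q=O(k)$ for which there are more than $k^2$ of them. They are at least $Q^{-2}$ apart.

Take $L=10Q^2\rho$ and $\nu=1/(2QL)$. Each unsafe interval has length below $Q^{-2}$, so one of these fractions $\kappa$ is safe. The number $z_1+\kappa z_2$ is either zero or at least $1/Q$ in magnitude. On matchups that are not long, $2\nu|z_2|<1/Q$. The two signs therefore agree, and in the zero case both equal $\operatorname{sign}z_2$. Lemma 2 gives a gap of at least $T\nu/128\ge cH/(k^3\rho)$. ∎

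**Proof of Theorem 1(c).** Take $w=\lfloor t/2\rfloor$ and $G=D-2$. Form $G$ disjoint groups of $g=\lfloor T/G\rfloor$ play steps, so that $gG\ge H/8$. For a pair of trajectories, let $z\in[-g,g]^G$ record the difference in the number of plays of $(1,1)$ within each group. Put

$$L=g\min\{G,\sqrt{2G\log(8n)}\}.$$

For uniform $\xi\in\{-1,1\}^G$ and fixed $z$, Hoeffding's inequality gives $\Pr(|\langle\xi,z\rangle|>L)\le1/(4n)$. By averaging, some fixed $\xi$ has $|\langle\xi,z\rangle|\le L$ on all $n$ pairs with probability at least $3/4$.

Use the group parameters $\nu\xi$ and $2\nu\xi$. The two return differences are $z_0+\nu\langle\xi,z\rangle$ and $z_0+2\nu\langle\xi,z\rangle$, where $z_0\in w\mathbb Z$.

- If $\nu=\min\{1/8,w/(3L)\}$, their signs agree.
- If $\nu=\min\{1/8,\Delta/(3L)\}$, they differ by less than $\Delta$.

In either case Lemma 2 gives a gap of at least $\nu gG/128$. The first choice proves the claim for perfect annotators. The larger of the two proves the general claim. ∎

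### A.2 Trajectory Splicing

We use the following *two-point fact*. Given a point in the convex hull of a finite subset of $\mathbb R^2$, some convex combination of at most two elements has the same first coordinate and at least the same second coordinate. Indeed, maximizing the second coordinate is a linear program in the weights with two equality constraints, and an optimal vertex has at most two nonzero weights.

A *cyclic interval* of $[N]$ is a set of consecutive indices modulo $N$, possibly empty or full. There are at most $2N^2$ of them.

**Lemma 3.** Let $(x_j,y_j)_{j\le N}$ have sums $(S_x,S_y)$, with $S_y\ge0$ and $|y_j|\le B$. For every $\alpha\in[0,1]$, some cyclic interval $I$ satisfies

$$\sum_{j\in I}x_j\le\alpha S_x,\qquad\sum_{j\in I}y_j\ge\alpha S_y-B.$$

*Proof.* If $S_y=0$, take the full interval when $S_x\le0$ and the empty interval otherwise.

Suppose $S_y>0$. Extend the sequence periodically to $\mathbb Z$. Let $U_j$ and $W_j$ be the partial sums of $x$ and $y$, normalized by $U_0=W_0=0$. Define

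$$j(z)=\min\{j\in\mathbb Z:W_j\ge z\}.$$

This function is finite and nondecreasing. It satisfies $j(z+S_y)=j(z)+N$ and $z\le W_{j(z)}<z+B$. The indices from $j(z)+1$ to $j(z+\alpha S_y)$ therefore form a cyclic interval $I_z$ whose $y$-sum is at least $\alpha S_y-B$.

Put $F(z)=U_{j(z)}$, so that $F(z+S_y)=F(z)+S_x$. The average $x$-sum of $I_z$ over $z\in[0,S_y]$ is

$$\frac1{S_y}\int_0^{S_y}\big[F(z+\alpha S_y)-F(z)\big]dz=\frac1{S_y}\int_0^{\alpha S_y}\big[F(z+S_y)-F(z)\big]dz=\alpha S_x.$$

Some $z$ has $x$-sum at most this average. ∎

**Lemma 4.** Let $(X,Y)$ be a sum of at most $N$ independent vectors in $[-b,b]^2$. For $0<\eta\le b$,

$$\Pr(X\le\mathbb EX+\eta,\ Y\ge\mathbb EY-3b)\ge\frac1{100}\Big(\frac\eta{Nb}\Big)^4.$$

*Proof.* Pad with zeros to obtain $N$ summands, and let $p$ be the probability in question. Draw $M=\lceil4Nb^2/\eta^2\rceil\le5Nb^2/\eta^2$ independent copies of the whole sequence.

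Each coordinate of the average of the $M$ totals has variance at most $\eta^2/4$. By Chebyshev's inequality, with probability at least $1/2$, this average has first coordinate at most $\mathbb EX+\eta$ and second coordinate at least $\mathbb EY-b$. By the two-point fact, a convex combination of two of the totals then satisfies the same bounds.

Order these two copies so that the first has the larger $Y$. Apply Lemma 3 to their termwise differences, with $B=2b$ and with $\alpha$ the weight of the first copy. Take the terms in $I$ from the first copy and the remaining terms from the second. The resulting sum has first coordinate at most $\mathbb EX+\eta$ and second coordinate at least $\mathbb EY-3b$.

For each *fixed* pair of copies and *fixed* interval, the spliced sum has the law of $(X,Y)$. A union bound gives $1/2\le2M^2N^2p$, which proves the claim. ∎

**Proof of Theorem 3.** Divide time into $N=\lceil H/K\rceil$ blocks of length $K=\min\{t\ell,H\}$, with the last possibly shorter. Then $NK\le2H$. Let $Z_j$ be the pair of states at the start of block $j$, and let $A_j\in[-K,K]^2$ be the block's contribution to $(X,Y)$. Put $A_0=A_{N+1}=0$ and $p_0=(\eta/(40H))^8$.

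*Step 1: Decouple the block boundaries.* Given $(Z_1,\dots,Z_N)$, the contents of the blocks are independent. The law of block $j$ depends only on $(Z_j,Z_{j+1})$, or only on $Z_N$ for the last block.

Define a new law $\widetilde\Pr$ by drawing the $Z_j$ independently from their original marginals and filling in the blocks with the same conditional laws. Blocks with impossible endpoints are filled in a fixed arbitrary way.

Total variation contraction coefficients are submultiplicative. Hence the original law of $Z_{j+1}$ given $Z_j$ is within $2\cdot2^{-\ell}$ of its marginal, and

$$\zeta:=\mathrm{TV}(\Pr,\widetilde\Pr)\le2N2^{-\ell}\le p_0/2.$$

Under exact mixing, $\zeta=0$ already for $\ell=1$.

*Step 2: Apply Lemma 4 twice.* Work under $\widetilde\Pr$, and let $\mathcal F$ be generated by the odd-indexed $Z_j$. Given $\mathcal F$, the vectors $A_{2l-1}+A_{2l}$ are independent.

Moreover, $\widetilde{\mathbb E}[A_{2l}+A_{2l+1}\mid\mathcal F]$ depends only on $Z_{2l+1}$, and it is constant if $2l=N$. Thus $\widetilde{\mathbb E}[(X,Y)\mid\mathcal F]$ is also a sum of independent vectors.

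Apply Lemma 4 with $b=2K$ and tolerance $\eta/3$, first to this conditional mean and then conditionally to $(X,Y)$. Each application gives probability at least $\frac1{100}(\eta/(12H))^4\ge\sqrt{p_0}$. Therefore

$$\widetilde\Pr\big(X\le\widetilde{\mathbb E}X+2\eta/3,\ \ Y\ge\widetilde{\mathbb E}Y-12K\big)\ge p_0.$$

*Step 3: Return to the original law.* Each mean changes by at most $2H\zeta\le\eta/3\le K$, and the probability of any event changes by at most $p_0/2$. ∎

### A.3 Graded Behavior Policies are Sufficient

Write $\Pr_{\mathcal D}$ for the law of one pair in the dataset.

**Lemma 5.** With probability at least $1-\delta/2$, for every $i$ we have $\theta_i\in\widehat\Theta_i$, and every $\theta\in\widehat\Theta_i$ satisfies

$$\Pr\nolimits_{\mathcal D}\big(E(\theta,\theta_i)\big)\le2\varepsilon_n/\gamma.$$

*Proof.* Each dispute event is an intersection of two halfspaces in the feature difference of the pair. Apply Lemma 8 separately to its intersections with $\{y_i=1\}$ and $\{y_i=-1\}$. For large enough $c_0$, all empirical means in Step 1 are then within $\varepsilon_n$ of their expectations, with the stated probability.

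On $E(\theta_i,\theta')$, the label has conditional mean at least $\gamma$, so $\theta_i$ is retained. On $E(\theta,\theta_i)$, it has conditional mean at most zero. A retained $\theta$ therefore satisfies $-\varepsilon_n\le-\gamma\Pr_{\mathcal D}(E(\theta,\theta_i))+\varepsilon_n$. ∎

The next lemma is the standard likelihood argument.

**Lemma 6.** With probability at least $1-\delta/2$, we have $\mathbb P\in\widehat{\mathcal P}$ and

$$|V_{\theta,\mathbb P'}^\pi-V_\theta^\pi|\le4H^2\sqrt{C\iota/n}$$

for all $\mathbb P'\in\widehat{\mathcal P}$, all $\theta\in\Theta$ and all $\pi=(\pi_i,\pi_{-i}^*)$.

*Proof.* Let $\beta_h(\mathbb P')=\mathbb E_{\mathcal D}[1-\sum_{s'}\sqrt{\mathbb P_h\mathbb P_h'}]$. The square root of the step-$h$ likelihood ratio has expectation $(1-\beta_h)^n$. By Markov's inequality and a union bound, with the stated probability,

$$\tfrac12\big(\mathcal L_h(\mathbb P')-\mathcal L_h(\mathbb P)\big)\le\iota-n\beta_h(\mathbb P')\qquad\text{for all }h\text{ and }\mathbb P'.$$

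Hence $\mathbb P$ is retained. Every retained $\mathbb P'$ has $\beta_h\le2\iota/n$, and so $\mathbb E_{\mathcal D}\mathrm{TV}(\mathbb P_h,\mathbb P_h')^2\le4\iota/n$.

Each pool member has weight at least $3/8$ on $\pi^0$, and at least $3/16$ on each of its other two components. The data occupancy is thus at least a quarter of the demonstrators' average occupancy, so it covers $\pi$ with ratio $4C$. Telescoping the Bellman equations bounds the value error by $H\sum_h\mathbb E_{\mu_h^\pi}\mathrm{TV}(\mathbb P_h,\mathbb P_h')$. Cauchy–Schwarz completes the proof. ∎

**Lemma 7.** Suppose $|\mu_h^\pi-\mu_h^{\bar\pi}|\le\epsilon\mu_h^{\bar\pi}$ pointwise for every $h$, where $\epsilon\le1/2$. For every policy $\pi'$ and every event $E$ on pairs of independent trajectories,

$$\Pr\nolimits_{\bar\pi,\pi'}(E)\ge e^{-4\epsilon^2H}\Pr\nolimits_{\pi,\pi'}(E)^2.$$

*Proof.* Put $w_h=\mu_h^\pi/\mu_h^{\bar\pi}$ and $\bar w_h(s)=\mathbb E_{\mathbf a\sim\bar\pi_h(s)}w_h(s,\mathbf a)\ge1/2$. The ratio of action probabilities is $w_h/\bar w_h$. Under $\bar\pi$, its conditional second moment is

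$$1+\mathrm{Var}(w_h\mid s)/\bar w_h(s)^2\le1+4\epsilon^2.$$

The trajectory likelihood ratio thus has second moment at most $e^{4\epsilon^2H}$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 5 and 6. Put $\eta=\sigma/(128H^2)$ and $p=\frac12(\eta/(40H))^8$, and take $\ell$ from Theorem 3. For a large enough $c_1$, the sample size condition implies

$$n\ge3,\qquad\frac{p^2}{k^2n^{1/16}}>\frac{2\varepsilon_n}\gamma,\qquad8H^2\sqrt{C\iota/n}\le1.\tag{2}$$

Fix a player $i$, a retained reward $\theta\in\widehat\Theta_i$ and a deviation $\pi_i$. Let

$$v=\Psi(\pi_i,\pi_{-i}^*)-\Psi(\pi^*),\qquad\Gamma=\langle\theta,v\rangle.$$

Since $\pi^*$ is an equilibrium, $\langle\theta_i,v\rangle\le0$. We bound $\Gamma$.

*Step 1: Reduce to two directions.* By contrast, some $u\in\{\pm u_a\}$ has $\langle\theta_i,u\rangle\le-\sigma$. The vector $(1-\frac1{2H})\frac vR+\frac1{2H}u$ belongs to $\mathrm{conv}\{\pm u_a\}$. On this set, $|\langle\theta,\cdot\rangle|\le H$. Apply the two-point fact to the coordinates $\langle\theta_i,\cdot\rangle$ and $\langle\theta,\cdot\rangle$. It gives $v'=\alpha eu_a+(1-\alpha)e'u_b$, with $\alpha\in[0,1]$, such that

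$$\langle\theta_i,v'\rangle\le-\frac\sigma{2H},\qquad\langle\theta,v'\rangle\ge\frac\Gamma R-1.$$

*Step 2: Realize this vector near a matchup.* Write $\alpha=l/J+l'/J^2+\beta$, with $l,l'\in\{0,\dots,J-1\}$ and $0\le\beta\le J^{-2}$. Using the ladders for $(a,b,e,e')$, define

$$\pi=\pi^{\rm c}(l/J+\beta),\qquad\bar\pi=\pi^{\rm c}(l/J),\qquad\pi'=\pi^{\rm f}(l'/J^2).$$

Both $\bar\pi$ and $\pi'$ are in the pool. By (1), $\Psi(\pi)-\Psi(\pi')=\lambda v'$.

Each blend weight of $\pi$ differs from that of $\bar\pi$ by a relative amount of at most

$$\epsilon=\frac{8\lambda}{J^2}\le\min\Big\{\frac12,\ \frac18\sqrt{\frac{\log n}H}\Big\}.$$

The same holds for their occupancies. The matchup $(\bar\pi,\pi')$ has probability at least $k^{-2}$. By Lemma 7, every event $E$ therefore satisfies

$$\Pr\nolimits_{\mathcal D}(E)\ge k^{-2}n^{-1/16}\Pr\nolimits_{\pi,\pi'}(E)^2.\tag{3}$$

*Step 3: Apply the splicing inequality.* Use Theorem 3 for $(\pi,\pi')$, with $f=r_{\theta_i}$ and $g=r_\theta$. Since $\lambda\ge1/(64H)$, we have $\mathbb EX\le-\eta$. Also $\mathbb EY\ge\lambda(\Gamma/R-1)$.

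Suppose $\lambda(\Gamma/R-1)\ge13t\ell+\Delta$. Then $\Pr_{\pi,\pi'}(E(\theta,\theta_i))\ge p$. Together with (2) and (3), this contradicts Lemma 5. Hence

$$\Gamma\le R\Big(1+\frac{13t\ell+\Delta}\lambda\Big).$$

*Step 4: Bound the output.* The true rewards and transitions are retained. By the definition of $\widehat\pi$, Lemma 6 and (2),

$$\text{Nash-Gap}(\widehat\pi)\le\overline{\mathrm{Gap}}(\widehat\pi)\le\overline{\mathrm{Gap}}(\pi^*)\le m+mR\Big(1+\frac{13t\ell+\Delta}\lambda\Big).$$

Finally, $\ell=O(\log(2H/\sigma))$, $J\ge k/(16q^2)$ and $1/\lambda\le16+64J^{-2}\sqrt{H/\log n}$. This proves the bound.

Coverage was used only in Lemma 6, which is unnecessary for known transitions. Under exact mixing, take $\ell=1$. ∎

**Proof of Corollary 1.** Choose any policy $\pi^0$, and apply Lemma 9 to the compact set of vectors $\Psi(\pi)-\Psi(\pi^0)$ over all policies $\pi$. This gives $q\le D^2$ demonstrators that depend only on the transitions and features.

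The difference of any two expected feature vectors lies in $2\sqrt D\,\mathrm{conv}\{\pm u_a\}$. The demonstrators therefore have span $R=2\sqrt D$ for every equilibrium, and contrast $\sigma=1/(4\sqrt D)$ for all nontrivial rewards. Theorem 2 with known transitions and $\delta=1/3$ gives

$$\mathcal E(k,n)\le c\sqrt D\,(t\log H+\Delta)\Big(1+\frac{D^8}{k^2}\sqrt{\frac H{\log n}}\Big),$$

without the factor $\log H$ under exact mixing. Together with the trivial bound $2H$, this proves both upper bounds.

The lower bound in (i) is the larger of Theorem 1(a) and 1(c). The lower bound in (ii) is Theorem 1(c). The games of Theorem 1 are exactly mixing, so these bounds also hold on that subclass. ∎

### A.4 Auxiliary Lemmas

**Lemma 8** (Talagrand, 1994; Blumer et al., 1989). For a class of events of VC dimension $v\ge1$ and $n$ independent, identically distributed samples, with probability at least $1-\delta$, all empirical frequencies are within $c\sqrt{(v+\log(1/\delta))/n}$ of their probabilities. Intersections of two affine halfspaces in $\mathbb R^D$ have VC dimension $O(D)$.

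**Lemma 9** (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Theorem 21.1). Let $\mathcal U\subset\mathbb R^D$ be compact with nonzero span. There are $q\le D(D+1)/2$ points $u_a\in\mathcal U$ and probabilities $\omega_a$ such that $\Sigma=\sum_a\omega_au_au_a^\top$ is invertible on the span of $\mathcal U$, and $u^\top\Sigma^{-1}u\le D$ for all $u\in\mathcal U$. Consequently,

$$\mathcal U\subset\sqrt D\,\mathrm{conv}\{\pm u_a\}.$$

For the last assertion, write $u=\sum_a\omega_a(u_a^\top\Sigma^{-1}u)\,u_a$. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $(u^\top\Sigma^{-1}u)^{1/2}\le\sqrt D$.
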